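# Annealing, Adaptiveness and Approximation Guarantees in Stochastic Neural Computation of Vertex Covers

Claude

*Autonomous unpublished manuscript*

A stochastic Hopfield network can be driven toward good feasible states by lowering a temperature (simulated annealing) or by learning the weights of violated constraints. We bound the worst-case expected approximation ratio of both methods on unweighted minimum vertex cover.

The main result concerns annealing started from the trivial cover, with Glauber sweeps in a random order and a last sweep at zero temperature. With hard constraints the ratio is at most 3, on every graph and under every cooling schedule fixed in advance, however fast or slow. For a small initial temperature $T$, its worst-case value is $2+T\ln 2$ up to an error exponentially small in $1/T$. With a finite penalty of at least two, that is, for a Boltzmann machine, the ratio is at most $2+T\ln 10$. It is $O(\log T)$ for large $T$ if the temperature is brought down to 1 by at most halving it at each sweep, and this order is attained for penalty two. The proofs use no mixing estimate.

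For Grossi's adaptive model with cost parameter $\alpha$ and sufficiently low noise, the ratio is at most $\ln\min\{\alpha,\Delta\}+O(1)$ on graphs of maximum degree $\Delta$. For half-integer $\alpha$ this is tight up to the additive constant.

*Keywords*: Hopfield neural networks; simulated annealing; penalty strategies; approximation ratio; vertex cover.

## 1. Introduction

A stochastic network for constrained optimization has an energy made of a cost term and a penalty term. A Boltzmann machine keeps this energy fixed and reduces the noise. The Adaptive Stochastic Neural Model (ASNM) of Grossi [9] keeps the noise fixed and strengthens the violated constraints, so that learning takes the place of annealing. In the experiments of Ref. 9, ASNM finds smaller vertex covers than several algorithms with guaranteed ratios. That paper ends by asking for a worst-case analysis of the network's own approximation properties.

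The same question arises for the annealed networks that ASNM was meant to replace. Their equilibrium law does not answer it, because reaching equilibrium may take exponential time. Local optimality does not answer it either: the leaves of a star form a minimal cover. A guarantee has to use the whole history of the process.

We prove the following. All ratios are in expectation, and $T$ is the initial temperature. Annealing starts from the trivial cover, follows a non-increasing temperature schedule fixed in advance, and ends at temperature zero. Units are swept in a random order.

- **Hard constraints.** Annealing is a 3-approximation under every schedule. Its worst-case ratio $\rho(T)$, over all graphs and all schedules starting at $T$, satisfies
$$2+\frac{\ln\big(2-\frac1{1+e^{1/T}}\big)}{\ln(1+e^{1/T})}\ \le\ \rho(T)\ \le\ 2+\frac{\ln 2}{\ln(1+e^{1/T})}\tag{1}$$
(Theorems 1 and 5). Hence $\rho(T)=2+T\ln2+O(Te^{-1/T})$ as $T\to0$. If sweeps are replaced by the continuous-time Metropolis rule, the ratio is below $4.5$ and the bound again tends to 2 (Theorem 3).

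- **Finite penalty $\gamma\ge2$.** The ratio is at most $2+T\ln10$ (Corollary 1). If $T>1$ and the temperature is brought down to 1 by at most halving it at each sweep, the ratio is $O(\log(2\min\{T,\gamma\Delta\}))$. This order is attained for $\gamma=2$ (Theorems 2 and 6).

- **Learned penalties.** For ASNM with sufficiently low noise the ratio is at most $\ln\min\{\alpha,\Delta\}+O(1)$. This is tight for half-integer $\alpha$ (Theorems 4 and 7).

Thus starting with weak constraints costs a logarithmic factor in the worst case, whether they are then strengthened by cooling or by learning. When the constraints are hard from the start, cooling of any duration costs at most a constant.

Section 2 reviews earlier work and Sec. 3 fixes the notation. Section 4 defines the networks and proves the upper bounds. The lower bounds are in Sec. 5, and Sec. 6 lists what remains open.

## 2. Related Works

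Simulated annealing [15] and Boltzmann machines [1] reach a global optimum under logarithmically slow cooling [8, 10]. Polynomial-time approximation guarantees are known for some tractable problems, such as matching [19] and minimum spanning trees [7]. Annealing for vertex cover has been studied on random graphs as a hard-core lattice gas [11].

Chen *et al.* [4] point out how little is known about the ratios that annealing achieves on NP-hard problems. For maximum independent set they show that, from the empty set, it can miss the optimum by a factor $n^{1-\varepsilon}$ under any schedule of polynomial length. Theorem 3 shows that the same dynamics, in continuous time and under monotone cooling, has a constant ratio for the complementary objective. Liu *et al.* [16] obtain guarantees for slowly mixing Glauber dynamics, such as large independent sets in triangle-free graphs, from local stationarity. That property alone cannot give our bounds. In a large unbalanced complete bipartite graph, the Gibbs law restricted to the wrong side is locally stationary.

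The closest result is due to Veldt [20]: the complement of a random greedy maximal independent set is a 2-approximate cover in expectation. This is the case $T=0$ of Theorem 1, in which no choice is ever undone. We know of no earlier constant ratio for the output of annealing under arbitrary cooling. By (1), such a bound cannot come from arguing that annealing only improves on the greedy sweep. No fixed ratio below 2 is achievable in polynomial time, assuming the Unique Games Conjecture and P ≠ NP [14]; a recent preprint [18] removes the first assumption.

The penalty rule of ASNM is related to the breakout method [17] and to edge-weighting solvers such as NuMVC [3].

Several ingredients of our proofs are borrowed. The symmetry argument for the first sweep extends that of Veldt, which derives from Ref. 2. Following a divergence from the Gibbs weights along a schedule is classical [12], usually together with a functional inequality. Comparing a process with its time reversal is standard in nonequilibrium thermodynamics [6]. Harmonic charging and layered bad instances go back to the analysis of greedy covering [5, 13], and a race between the two sides of a random bipartite graph appears in Ref. 4. The new step is to bound the effect of cooling by the trace of a forward sweep followed by a backward one, and to bound that trace in terms of the optimum.

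## 3. Constrained Pseudo-Boolean Optimization

Let $G=\langle V,E\rangle$ have $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. Fix a minimum vertex cover $C^*$, and put $\tau=|C^*|$ and $I=V\setminus C^*$. Every neighbor of a vertex of $I$ lies in $C^*$.

Each vertex carries a binary unit $x_v$, called *active* if $x_v=1$. The candidate cover is the set of inactive units, so our variables are the complements of those in Ref. 9. An edge is *violated* if both its ends are active. We write $|x|=\sum_vx_v$ and $e(x)=\sum_{uv\in E}x_ux_v$. The problem is to minimize $n-|x|$ subject to $e(x)=0$. The associated energy, to be maximized, is
$$\alpha|x|-\sum_{uv\in E}\gamma_{uv}x_ux_v .$$

## 4. The Model

Let $\phi(z)=1/(1+e^{-z})$. The *load* of $v$ is $\ell_v=\sum_{u\sim v}\gamma_{uv}x_u$. An *update* at inverse temperature $\beta$ makes $v$ active with probability $\phi(\beta(\alpha-\ell_v))$ and inactive otherwise. A *sweep* updates every unit once, one at a time. Unless stated otherwise, the initial state is $x=0$ and all sweeps follow one order, drawn uniformly at random. The output cover is denoted by $C$.

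**The annealed network.** Here $\alpha=1$ and all weights equal some $\gamma\in[2,\infty]$. A *schedule* is a sequence $0<\beta_1\le\dots\le\beta_L$, fixed in advance but possibly depending on $G$. We put $T=1/\beta_1$. The network performs one sweep at each $\beta_t$. It then performs a *final sweep* at temperature zero, in which a unit becomes active exactly when it has no active neighbor. No edge is violated after this sweep.

For $\gamma=\infty$ (hard constraints), a unit with an active neighbor never becomes active. In this case $\beta_t=0$ is also allowed.

**The adaptive network (ASNM).** Here $\alpha\ge1$ and $\beta>0$ are fixed, and all weights start at 1. A *round* consists of $S\ge1$ sweeps. If no edge is violated at the end of a round, the network stops. Otherwise a *penalization* adds 1 to the weight of every violated edge, and a new round begins.

### 4.1. Markov chain analysis

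In this subsection we consider the annealed network with finite $\gamma\ge2$. For $\beta>0$ define
$$\pi_k=\phi(\beta(1-\gamma k)),\qquad s=\ln(1+e^\beta),\qquad \psi(k)=s-\ln\big(1+e^{\beta(1-\gamma k)}\big),\qquad \sigma=\psi(1).$$
Thus $0=\psi(0)\le\psi(k)\le s$. A unit with $k$ active neighbors takes the value $z\in\{0,1\}$ with probability
$$q(z|k)=\exp\big(\beta z-s+\psi(k)-\beta\gamma kz\big).\tag{2}$$
For a law $\mu$ on states, define the *free energy*
$$F=\sum_x\mu(x)\ln\frac{\mu(x)}{g(x)},\qquad g(x)=\exp\big(\beta|x|-ns-\beta\gamma e(x)\big).$$
Since $\sum_xg(x)\le1$, we have $F\ge0$. Since $s\ge\beta$ and the entropy of $\mu$ is at most $n\ln 2$,
$$F\ge\beta\,\mathbf E_\mu[n-|x|]-n\ln2.\tag{3}$$
Let $F_t$ be the free energy at $\beta_t$ of the state after sweep $t$, conditional on the order. A prime denotes a quantity evaluated at a second inverse temperature $\beta'\ge\beta$.

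**Proposition 4.1.** *We have $\sigma\ge\beta$. The ratio $r=\sigma'/\sigma$ satisfies $1\le r\le\beta'/\beta$, and $\psi'(k)\le r\psi(k)$ for all $k$.*

**Proof.** By its definition, $\sigma$ increases with $\beta$. For $k\ge1$,
$$\frac{\psi(k)}\beta=\int_{-1}^{\gamma k-1}\phi(-\beta z)\,dz=1+\int_1^{\gamma k-1}\phi(-\beta z)\,dz .$$
This gives $\sigma\ge\beta$ and $r\le\beta'/\beta$. On $z\ge0$ the ratio $\phi(-\beta'z)/\phi(-\beta z)$ is at most 1 and non-increasing, since its logarithmic derivative is $\beta\phi(\beta z)-\beta'\phi(\beta'z)\le0$. Let $\omega$ be its value at $z=\gamma-1$. Then
$$\frac{\sigma'}{\beta'}\ge\omega\,\frac\sigma\beta,\qquad \frac{\psi'(k)-\sigma'}{\beta'}\le\omega\,\frac{\psi(k)-\sigma}\beta .$$
Dividing gives $\psi'(k)/\sigma'\le\psi(k)/\sigma$. □

Fix the order $<$ and consider a sweep at $\beta'$ that takes $x$ to $y$. When $v$ is updated, its number of active neighbors is
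$$k_v=\sum_{u\sim v,\ u<v}y_u+\sum_{u\sim v,\ u>v}x_u .$$
Put $\chi=\sum_{uv\in E,\ u<v}y_ux_v$ and $\Lambda=\sum_v\psi(k_v)-\beta\gamma\chi$. Counting edge by edge,
$$\sum_vk_vy_v=e(y)+\chi,\qquad\sum_vk_vx_v=e(x)+\chi .$$

Let $P(x,y)$ be the transition probability of this sweep. Let $\hat P(y,x)$ be that of a sweep from $y$ to $x$ at $\beta$, in the reverse order. Each unit sees the same $k_v$ in the two sweeps. Hence (2) gives
$$P(x,y)=\prod_vq'(y_v|k_v)=g'(y)e^{\Lambda'},\qquad\hat P(y,x)=\prod_vq(x_v|k_v)=g(x)e^{\Lambda}.\tag{4}$$

**Proposition 4.2.** *The trace $Z=\sum_{x,y}P(x,y)\hat P(y,x)$ is at most $(2+\pi_1)^\tau$.*

**Proof.** For $u\in C^*$, bound the factor $q(x_u|k_u)q'(y_u|k_u)$ by its maximum $M(x_u,y_u)$ over all values of $k_u$. For $w\in I$, the number $k_w$ depends only on coordinates in $C^*$, so the factor of $w$ sums to 1 over $(x_w,y_w)$. Therefore $Z\le\big(\sum_{i,j}M(i,j)\big)^\tau$.

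Since $\gamma\ge2$, we have $\pi_1'\le\pi_1\le1-\pi_0$. Treating $k=0$ and $k\ge1$ separately gives
$$M(0,0)\le1,\quad M(1,1)=\pi_0\pi_0',\quad M(1,0)\le\pi_0(1-\pi_0')+\pi_1,\quad M(0,1)\le1-\pi_0 .$$
These bounds add up to $2+\pi_1$. □

The next statement bounds the output by the free energy at any earlier time, whatever the rest of the schedule is.

**Proposition 4.3.** *For every order and every $t\le L$, with $\sigma$ and $\pi_1$ evaluated at $\beta_t$,*
$$\mathbf E\big[\,|C|\ \big|\ \text{order}\,\big]\le\frac{F_t+\tau\ln(2+\pi_1)}{\sigma}.$$

**Proof.** Let $c=\tau\ln(2+\pi_1)$, evaluated at $\beta_t$. As $\pi_1$ decreases with $\beta$, we have $\ln Z\le c$ for all later sweeps.

Consider one such sweep, at $\beta'$, preceded by a sweep at $\beta$. Let $\mu$ and $\mu'$ be the laws of $x$ and $y$. Let $F$ and $F'$ be their free energies at $\beta$ and $\beta'$ respectively. Relative entropy is nonnegative, so (4) gives
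$$0\le\mathbf E\ln\frac{\mu(x)P(x,y)}{\mu'(y)\hat P(y,x)}=F-F'+\mathbf E\Lambda'-\mathbf E\Lambda .\tag{5}$$
By (4) and Jensen's inequality,
$$\mathbf E\Lambda-F=\mathbf E\ln\frac{\hat P(y,x)}{\mu(x)}\le\ln Z\le c .$$
Proposition 4.1 and $\chi\ge0$ give $\Lambda'\le r\Lambda$ pointwise. Hence $F'\le F+(r-1)(F+c)$, that is,
$$\frac{F'+c}{\sigma'}\le\frac{F+c}{\sigma}.\tag{6}$$

Replace the final sweep by a sweep at a finite $\beta'\ge\beta_L$, iterate (6), and apply (3) to the last state. As $\beta'\to\infty$, we have $\sigma'/\beta'\to1$ and the law of the last state tends to that of the output. □

It remains to bound the free energy after one sweep. Write $\Pi(k)=\sum_{j<k}\pi_j$ and $\Pi=\sum_{j\ge0}\pi_j$.

**Proposition 4.4.** *Averaging over the order, with all quantities evaluated at $\beta_1$,*
$$\mathbf EF_1\le\tau\,(s+\sigma\Pi/\pi_0).$$

**Proof.** In the first sweep $x=0$, so $\chi=0$ and (4) gives $\mathbf EF_1=\mathbf E\sum_v\psi(k_v)$. The units of $C^*$ contribute at most $s\tau$.

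We have $\psi(j+1)-\psi(j)=-\ln\big(1-\pi_j(1-e^{-\beta\gamma})\big)$. This is a convex function of $\pi_j\le\pi_0$ that vanishes at 0, so it is at most $\sigma\pi_j/\pi_0$. Thus $\psi(k)\le\sigma\Pi(k)/\pi_0$, and it suffices to show $\sum_{w\in I}\mathbf E\,\Pi(k_w)\le\tau\Pi$.

Generate the order by choosing, at step $i$, a uniform unit among the $n-i+1$ that are still pending. Let $k_v(i)$ be the number of active neighbors of $v$ before step $i$. Suppose that $u\sim v$ are both pending. Then $u$ is chosen and activated with probability $\pi_{k_u(i)}/(n-i+1)$, and this raises $\Pi(k_v(i))$ by $\pi_{k_v(i)}$. Therefore $\mathbf E\,\Pi(k_v)=\sum_{u\sim v}a_{uv}$, where
$$a_{uv}=\mathbf E\sum_i\mathbf 1\{u,v\text{ pending before step }i\}\,\frac{\pi_{k_u(i)}\,\pi_{k_v(i)}}{n-i+1}=a_{vu}.$$
Every edge at $I$ has its other end in $C^*$. Hence $\sum_{w\in I}\mathbf E\,\Pi(k_w)\le\sum_{u\in C^*}\mathbf E\,\Pi(k_u)\le\tau\Pi$. □

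### 4.2. Approximation analysis of annealing

**Theorem 1.** *For every graph, every $\gamma\in[2,\infty]$ and every schedule, the annealed network satisfies*
$$\mathbf E|C|\le\Big(\frac\Pi{\pi_0}+\frac{s+\ln(2+\pi_1)}\sigma\Big)\tau,$$
*with all quantities evaluated at $\beta_1$. For $\gamma=\infty$ and $\beta_1\ge0$ this reads*
$$\mathbf E|C|\le\Big(2+\frac{\ln2}{\ln(1+e^{\beta_1})}\Big)\tau\le3\tau .$$

**Proof.** For finite $\gamma$, combine Propositions 4.3 and 4.4. For fixed $G$ and $L$, the expectation $\mathbf E|C|$ is continuous in the activation probabilities. As $\gamma\to\infty$ we have $\pi_k\to0$ for $k\ge1$, $\Pi\to\pi_0$ and $\sigma\to s$. This gives the hard case with $\beta_1>0$. The case $\beta_1=0$ follows by replacing each $\beta_t$ with $\max\{\beta_t,\varepsilon\}$ and letting $\varepsilon\to0$. □

Since (6) treats each sweep separately, the theorem also holds when a fresh random order is drawn for every sweep.

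**Corollary 1.** *For every $\gamma\ge2$ and every schedule, $\mathbf E|C|\le(2+T\ln10)\tau$.*

**Proof.** The function $\phi(-z)$ is convex on $z\ge0$ and has integral $\ln2$ there. By the midpoint inequality,
$$\sum_{k\ge1}\pi_k\le\sum_{k\ge1}\phi(-(2k-1)\beta_1)\le\tfrac12T\ln2 .$$
As $\pi_0\ge1/2$, we get $\Pi/\pi_0\le1+T\ln2$. Moreover $s\le\beta_1+\ln2$, $\pi_1\le1/2$ and $\sigma\ge\beta_1$. So the second term in Theorem 1 is at most $1+T\ln5$. □

It is essential that the constraints are quadratic. Take a unit $v$ and $N$ disjoint pairs of units, and forbid $v$ to be active together with both units of any pair. One inactive unit suffices. A zero-temperature sweep activates $v$ with probability $\int_0^1(1-z^2)^Ndz\ge2/(3\sqrt N)$, and then leaves $N$ units inactive. So for monotone cubic constraints the ratio is unbounded.

Annealing is often started at a high temperature, where Corollary 1 is weak. Call a schedule *gradual* if $\beta_L\ge1$ and $\beta_{t+1}\le2\beta_t$ whenever $\beta_t<1$.

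**Theorem 2.** *There is an absolute constant $c_0$ such that, for every graph, every finite $\gamma\ge2$ and every gradual schedule with $T>1$,*
$$\mathbf E|C|\le c_0\,\tau\ln\big(2\min\{T,\gamma\Delta\}\big).$$

**Proof.** Fix the order and consider consecutive sweeps at $\beta<1$ and $\beta'=(1+\delta)\beta$, where $0\le\delta\le1$. Put $\kappa=\gamma\beta$, so that $\psi(k)=\int_0^{\kappa k}\phi(\beta-z)\,dz$.

Modify the backward sweep by letting each $w\in I$ become active with probability $\phi(\beta-\kappa'k_w)$. With $\tilde\psi(k)=\int_0^{\kappa'k}\phi(\beta-z)\,dz$, the modified kernel is
$$g(x)\exp\Big(\sum_{u\in C^*}\psi(k_u)+\sum_{w\in I}\tilde\psi(k_w)-\kappa\chi-\delta\kappa\sum_{w\in I}k_wx_w\Big).$$
We have $\sum_{w\in I}k_wx_w\le\chi+e^*(x)$, where $e^*(x)$ counts the violated edges whose later end lies in $C^*$. The computation (5) now gives
$$F'-F\le\mathbf E\sum_{u\in C^*}(\psi'-\psi)(k_u)+\delta\kappa\,\mathbf Ee^*(x)+\mathbf E\sum_{w\in I}(\psi'-\tilde\psi)(k_w).\tag{7}$$

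By Proposition 4.1, the first term of (7) is at most $\delta s\tau\le2\delta\tau$.

The state $x$ was produced by a sweep at $\beta$ in the same order. In that sweep, each edge counted by $e^*(x)$ was seen by its later end when this end was activated. Since $\kappa k\pi_k\le\kappa k\,e^{1-\kappa k}\le1$, the second term is at most $\delta\tau$.

For the third term, $\tilde\psi\ge e^{-(\beta'-\beta)}\psi'$ and $\psi'\le2\psi$ give $\psi'-\tilde\psi\le2(\beta'-\beta)\psi$. By Jensen's inequality,
$$\mathbf E\sum_{w\in I}\psi(k_w)-F\le\ln\sum_{x,y}g(x)P(x,y)\exp\Big(\sum_{w\in I}\psi(k_w)\Big).$$
We have $q'(y_u|k_u)\le e^{s'}q'(y_u|0)e^{-\kappa k_uy_u}$ and $e(x)+\sum_{u\in C^*}k_uy_u\ge\sum_{w\in I}k_wx_w$. So the summand is at most
$$e^{s'\tau}\prod_{u\in C^*}q(x_u|0)q'(y_u|0)\prod_{w\in I}q(x_w|k_w)q'(y_w|k_w),$$
whose sum is $e^{s'\tau}\le e^{3\tau}$. Thus (7) yields
$$F'+3\tau\le\big(1+2(\beta'-\beta)\big)(F+3\tau)+3\delta\tau.\tag{8}$$

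We next choose a starting index $t_0$ with $\mathbf EF_{t_0}\le6\tau$.

- If $T\le\gamma\Delta$, take $t_0=1$. From $\sigma\le\min\{s,\kappa\pi_0\}$ and $\kappa\sum_{k\ge1}\pi_k\le s$, Proposition 4.4 gives $\mathbf EF_1\le3s\tau\le6\tau$.
- Otherwise take the last $t_0$ with $\beta_{t_0}\le1/(\gamma\Delta)$. For any sweep, $\mathbf E\ln\mu'(y)\le\mathbf E\ln P(x,y)$, so $F'\le\mathbf E\Lambda'\le2\kappa'm$. Since $m\le\tau\Delta$, we get $F_{t_0}\le2\tau$.

Iterate (8) from $t_0$ to the first $t_1$ with $\beta_{t_1}\ge1$. The increments $\beta'-\beta$ add up to at most 2. Since $\delta\le\log_2(1+\delta)$, the values of $\delta$ add up to at most $\log_2(4\min\{T,\gamma\Delta\})$. Hence
$$\mathbf EF_{t_1}+3\tau\le e^4\tau\big(9+3\log_2(4\min\{T,\gamma\Delta\})\big).$$
Proposition 4.3 at $t_1$, where $\sigma\ge1$, completes the proof. □

A constant ratio also holds for the Metropolis rule with independent choices of units. In the *Metropolis network* each unit has a Poisson clock of rate 1, and the initial state is $x=0$. When its clock rings, an inactive unit becomes active if it has no active neighbor, and an active unit becomes inactive with probability $b(t)=e^{-\beta(t)}$. Here $\beta(t)$ is a fixed non-decreasing step function with finitely many steps. It starts at a finite $\beta_1\ge0$ and is eventually infinite. The output $C$ is the limiting cover.

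**Theorem 3.** *For every graph and every such $\beta(t)$, the Metropolis network satisfies*
$$\mathbf E|C|\le\Big(2+\frac{\ln2+1/\cosh(\beta_1/2)}{\ln(1+e^{\beta_1})}\Big)\tau<4.5\,\tau .$$

**Proof.** Let $p(t)$ be the probability that an isolated unit is active, so $\dot p=1-p-bp$. Since $b$ is non-increasing, $p\le1/(1+b)$ at all times and $\dot p\ge0$. Put $\zeta=-\ln(1-p)$. Let $\nu$ be the product law of density $p$, let $\mu$ be the law of the state, and put $f=\mu/\nu$ and $D=\sum_x\mu\ln f$. Call a unit *blocked* if it has an active neighbor, and let $N(x)$ count the blocked units.

Let $Q$ be the generator of the network on independent sets. From $\ln z\le z-1$,
$$\dot D=\sum_{x\ne y}\mu(x)Q(x,y)\ln\frac{f(y)}{f(x)}-\sum_xf(x)\dot\nu(x)\le\sum_xf(x)\big((\nu Q)(x)-\dot\nu(x)\big).$$
The law $\nu$ evolves under the generator of the edgeless graph. In $(\nu Q)(x)-\dot\nu(x)$ the terms of unblocked units therefore cancel. Each blocked unit leaves the term $\nu(x)\big(1-bp/(1-p)\big)=\nu(x)\dot\zeta$. Thus $\dot D\le\dot\zeta\,\mathbf EN$.

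By Jensen's inequality, $\zeta\,\mathbf EN-D\le\ln\sum_x\nu(x)e^{\zeta N(x)}$, the sum being over independent sets. In the summand each blocked unit has factor 1. For each choice of the coordinates in $C^*$, the sum over the other coordinates is at most 1. So $\zeta\,\mathbf EN\le D+\tau\ln2$, and $(D+\tau\ln2)/\zeta$ is non-increasing.

We have $D\ge\zeta\,\mathbf E[n-|x|]-n\ln2$ and $\zeta\to\infty$. Choosing $t_*$ with $\zeta(t_*)=s=\ln(1+e^{\beta_1})$, we obtain
$$\mathbf E|C|\le(D(t_*)+\tau\ln2)/s .$$

Call a unit *free* if it is inactive and unblocked. Units of $I$ become blocked at a total rate equal to the number of edges joining free units of $I$ to free units of $C^*$. Units of $C^*$ become blocked at least at that rate. A blocked unit is released at rate at most $b_1=e^{-\beta_1}$, so by time $t$ it has been blocked at most $1+b_1t$ times in expectation. Hence $\mathbf EN\le\tau(2+b_1t)$. As $D\to0$ for $t\to0$, integration by parts gives
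$$D(t_*)\le\tau\Big(2s+b_1\int_0^{t_*}(s-\zeta)\,dt\Big).$$
Comparison with the constant schedule $b=b_1$, and $\ln(1+z)\le\sqrt z$, give
$$s-\zeta\le\ln\big(1+e^{-(1+b_1)t}/b_1\big)\le b_1^{-1/2}e^{-(1+b_1)t/2}.$$
The term with the integral is thus at most $2\sqrt{b_1}/(1+b_1)=1/\cosh(\beta_1/2)$. □

### 4.3. Approximation analysis of adaptiveness

In ASNM the weights depend on the trajectory, and a different argument is needed. We measure the noise by
$$\theta=\beta^{-1}\ln(S\alpha n^4),\qquad\alpha_\pm=\alpha\pm\theta .$$

**Theorem 4.** *If $\theta\le\alpha/2$, then ASNM satisfies*
$$\mathbf E|C|\le\frac{\alpha+\theta}{\alpha-\theta}\,\big(\ln\min\{\alpha,\Delta\}+11\big)\,\tau .$$
*The bound holds with 15 in place of 11 from a uniformly random initial state, provided that $S\ge2$ and the second sweep uses a fresh random order.*

The ratio is $\ln\min\{\alpha,\Delta\}+O(1)$ if moreover $\theta=O(\alpha/\ln 2\alpha)$. For fixed $S$ and large $n$, this includes the range $\alpha\approx n/10$, $\beta\ge1$ discussed in Ref. 9.

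**Proof.** Define the *regular process* by forcing each update to give 1 if $\ell_v\le\alpha_-$ and 0 if $\ell_v\ge\alpha_+$. In this process, an edge that is violated at the end of a round has weight below $\alpha_+$, because its last updated end was activated. So there are at most $m\alpha_++1\le\alpha n^2$ rounds and $S\alpha n^3$ updates.

Forcing alters a given update with probability at most $e^{-\beta\theta}$. Hence ASNM and the regular process can be coupled to agree with probability at least $1-1/n$, and their expected outputs differ by at most 1. (ASNM stops almost surely, since each sweep ends in $x=0$ with probability at least $\phi(-\alpha\beta)^n$.) We analyze the regular process.

A unit $w\in I$ is *spoiled* at the first moment when $\ell_w>\alpha_-$. At that moment it charges the current weight $\gamma_{uw}$ to each active neighbor $u$, for a total above $\alpha_-$. From its first update on, a unit is active as long as it is unspoiled. So $|C|$ is at most $\tau$ plus the total charge divided by $\alpha_-$. Fix $u\in C^*$.

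*Charges made after the second update of $u$.* List the charging units $w_1,w_2,\dots$ from last to first. Consider the latest update of $u$ before the charge of $w_j$. Just before that update, $w_1,\dots,w_j$ were unspoiled. They were therefore active then, and at all earlier penalizations. So the edges $uw_1,\dots,uw_j$ had a common weight $\omega\ge1$.

Since $u$ was activated, $j\omega<\alpha_+$. At most one penalization occurs between that update and the charge. Thus $j\le\min\{\alpha_+,\Delta\}$, and $w_j$ charges at most $\alpha_+/j+1$. These charges total at most $\alpha_+(2+\ln\min\{\alpha_+,\Delta\})$.

*Earlier charges.* Each is at most 2. They occur only if the first update activates $u$, and they come from neighbors that were unspoiled just before it. Those already updated were active, so they number less than $\alpha_+$.

To count the pending ones, generate the order step by step. Suppose that before step $i$ the unit $u$ is pending and fewer than $\alpha_+$ of its neighbors have been activated in this sweep. Let $f_i$ then be the number of its pending unspoiled neighbors in $I$; otherwise put $f_i=0$. The quantity $\mathbf E\sum_if_i/(n-i+1)$ is the expected value of $f_i$ at the step that chooses $u$. It is also the expected number of steps that choose one of the $f_i$ counted units. Each such step activates a neighbor of $u$, so there are at most $\alpha_++1$ of them. The earlier charges thus have expected total at most $4\alpha_++2$.

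Since $1\le\alpha_+\le3\alpha/2$, the expected charge to $u$ is at most $\alpha_+(9+\ln\min\{\alpha,\Delta\})$. Sum over $u$, divide by $\alpha_-$ and add $\tau+1\le2\tau$. This proves the first claim.

For a random initial state, run the same argument from the beginning of the second sweep. The only new charges to $u$ are those made before its update in that sweep. Each equals 1, they number at most the degree $d$ of $u$, and they occur only if the first sweep activated $u$.

Let $B\sim\mathrm{Bin}(d,1/2)$ count the initially active neighbors of $u$. The number of them that follow $u$ in the first order is uniform on $\{0,\dots,B\}$. So $u$ is activated with probability at most $(\alpha_++1)\mathbf E[1/(B+1)]\le2(\alpha_++1)/(d+1)$. The new charges have expected total at most $4\alpha_+$. □

## 5. Worst-Case Results

We now give three families of bipartite graphs that complement the upper bounds.

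### 5.1. First instance

The first family gives the lower bound in (1). Each vertex of a small cover is used twice. It excludes about one other vertex by winning a race in the first sweep, and it later excludes additional vertices by having more entropy.

**Theorem 5.** *Let $\gamma=\infty$, $\beta\ge0$, $p=\phi(\beta)$ and $s=\ln(1+e^\beta)$. For every $R<2+\ln(1+p)/s$ there are a bipartite graph and a constant schedule $\beta_1=\dots=\beta_L=\beta$ for which $\mathbf E|C|\ge R\tau$.*

**Proof.** Give each unit, in each of the $L$ sweeps, an independent coin that equals 1 with probability $p$. An update activates the unit exactly when its coin is 1 and it has no active neighbor. Fix a small $\varepsilon>0$.

*The graph.* A *gadget* has $a$ core vertices, each with its own pendant neighbor, and
$$h=\lfloor(1-\varepsilon)a\ln(1+p)/s\rfloor$$
satellites adjacent to the whole core. Put $\lambda=e^\beta$. Sweeps of an isolated gadget preserve the law proportional to $\lambda^{|x|}$ on independent sets. Under this law the core is entirely inactive with probability at most
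$$(1+\lambda)^{a+h}/(1+2\lambda)^a\le(1+p)^{-\varepsilon a}.$$
Choose $a\ge1/\varepsilon$ so large that this is at most $\varepsilon$. A sweep in which all coins are 0 erases the state. Hence there is an $L_1$ such that, after $L_1$ sweeps from any state and in any order, an isolated gadget has an active core unit with probability at least $1-2\varepsilon$.

Take $N^2$ gadgets and let $U$ be the union of their cores. Add a set $W$ of $\lfloor(1-\varepsilon)a(N^2-N)\rfloor$ vertices. Join each pair in $U\times W$ independently with probability $\eta=\varepsilon^3/8$. The graph is bipartite and $\tau\le|U|=aN^2$. Probabilities below include the choice of the edges, and $N\to\infty$ with everything else fixed.

*The race.* During the first $N$ updates, let $i$ and $j$ count the active units of $U$ and $W$, and put
$$Y=(1-\eta)^j-(1-\varepsilon)(1-\eta)^i .$$
Reveal the order step by step, and reveal a pair of $U\times W$ only when one end is updated while the other is active.

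At least $a(N^2-N)$ core units lie in untouched gadgets. Each of them, if chosen, is activated with probability $p(1-\eta)^j$ and then raises $Y$ by $(1-\varepsilon)\eta(1-\eta)^i$. A chosen unit of $W$ is activated with probability $p(1-\eta)^i$ and then lowers $Y$ by $\eta(1-\eta)^j$. No other update lowers $Y$. By the choice of $|W|$, the process $Y$ is a submartingale, and it starts at $\varepsilon$.

Its steps have size at most $\eta$ and its total variation is at most 2. So its martingale part has variance at most $2\eta$. By Chebyshev's inequality, $Y\ge\varepsilon/2$ after $N$ updates with probability at least $1-\varepsilon$. In that case the set $X$ of units of $W$ activated so far has size at most $M=\lceil\eta^{-1}\ln(2/\varepsilon)\rceil$.

Choose $L_0$ such that, for any given set of at most $M$ units, with probability at least $1-\varepsilon$ all their coins are 0 in some two consecutive sweeps among $2,\dots,L_0$. This applies to $X$, which is independent of those coins. Put $L=L_0+L_1$.

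*The exclusion of $W$.* Call a core unit a *guard* if it is among the first $N$ in the order, all its $L$ coins are 1, and all coins of its pendant and its satellites are 0. With probability $1-o(1)$, the first $N$ positions contain core units of $\Omega(N)$ distinct gadgets, and so there are $\Omega(N)$ guards. The set of guards is independent of the random edges.

Consider the polynomially many pairs $(X',w)$ with $X'\subseteq W$, $|X'|\le M$ and $w\in W\setminus X'$. The probability that no guard is adjacent to $w$ and nonadjacent to all of $X'$ is at most $(1-\eta(1-\eta)^M)^{\Omega(N)}$. So with probability $1-o(1)$ such a guard exists for every pair.

Suppose that all the above events hold. This has probability at least $1-2\varepsilon-o(1)$. Then no $w\in W\setminus X$ is activated in the $L$ sweeps. Indeed, at the first such activation the guard of $(X,w)$ would never have had an active neighbor, and so it would be active.

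In the second of two consecutive sweeps in which the coins of $X$ vanish, $W$ is inactive throughout. All guards then become active. They stay active, and they keep all of $W$ inactive, until the end of the final sweep.

*The count.* On the same event, after sweep $L_0$ each gadget evolves like an isolated copy with the same state and coins. This copy has an active core unit after sweep $L$ with probability at least $1-2\varepsilon$. The final sweep deactivates nothing. So $C$ then contains all satellites of the gadget and one end of each pendant edge. Consequently
$$\frac{\mathbf E|C|}{aN^2}\ge(1-4\varepsilon)\Big(2-\varepsilon+\frac ha\Big)-o(1).$$
This exceeds $R$ for small $\varepsilon$ and large $N$. Some realization of the edges attains at least the average. □

### 5.2. Second instance

With finite penalties, a hot start can cost a logarithmic factor even under very slow cooling.

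**Theorem 6.** *Let $\gamma=2$ and $K=16^J$, with $J$ large. There is a bipartite graph with $O(K\log K)$ vertices and maximum degree $K$ with the following property. For every gradual schedule with $T\ge K$ and $L\le\exp(K^{1/4}/10)$, with probability $1-o(1)$ as $J\to\infty$,*
$$|C|\ge2^{-11}\,\tau\log_2K .$$

**Proof.** Let $|U|=K$ and $\varepsilon=2^{-10}$. For each power of two $d\in[\sqrt K,K]$, partition $U$ into blocks of size $d$, and join each block completely to $\varepsilon d$ new vertices. The set $W$ of new vertices has size $(2J+1)\varepsilon K$, and $\tau\le K$. It suffices to show $W\subseteq C$.

Fix the order. Implement each update by a uniform $\xi\in[0,1]$, activating the unit when $\xi$ is at most its activation probability. Call the update in sweep $t$ of a unit of $W$ of degree $d$ *lucky* if $\xi\le2e^{-\beta_td/4}$. We claim that the following hold with probability $1-o(1)$.

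(a) At every moment from the end of sweep 1 to the end of sweep $L$, at least a quarter of the units of each block had $\xi\le1/3$ at their latest update.

(b) Whenever $u\in U$ is updated in a sweep $t\in[2,L]$, fewer than $1/(3\beta_t)$ of its neighbors were lucky at their latest update. Moreover, no update of sweep $L$ is lucky.

By Hoeffding's inequality, each instance of (a) fails with probability at most $e^{-\sqrt K/72}$.

For (b), first let $\beta_t\le K^{-1/4}$. Since $\beta_{t-1}\ge\beta_t/2$, the number in question is a sum of independent indicators with mean at most
$$\sum_d2\varepsilon d\,e^{-\beta_td/8}\le4\varepsilon\int_0^\infty e^{-\beta_tz/8}dz=\frac1{32\beta_t}.$$
By the Chernoff bound it reaches $1/(3\beta_t)$ with probability at most $2^{-K^{1/4}/3}$. If instead $\beta_t>K^{-1/4}$, each update of sweeps $t-1$ and $t$ is lucky with probability at most $2e^{-K^{1/4}/8}$. A union bound proves the claim.

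Assume (a) and (b). We show by induction over the updates that a unit of $U$ is activated whenever $\xi\le1/3$, and that a unit of $W$ is activated only when it is lucky.

For $u\in U$ we have $2\beta_tk_u<\ln2$. In sweep 1 this holds because the degree of $u$ is at most $2\varepsilon K$, and later it follows from (b). So the activation probability of $u$ is at least $1/3$.

For $w\in W$, every update of sweep 1 is lucky. Later, (a) gives $k_w\ge d/4$, so the activation probability is at most $e^{\beta_t(1-d/2)}\le e^{-\beta_td/4}$.

After sweep $L$, therefore, $W$ is inactive and every block contains an active unit. The final sweep preserves both facts. □

### 5.3. Third instance

The last family adapts Johnson's layered graphs [13] to the rounds of ASNM.

**Theorem 7.** *Let $\alpha\in\{\frac52,\frac72,\dots\}$ and let $\Delta\ge2$ be an integer. There is a bipartite graph with at most $\alpha^2$ vertices and maximum degree at most $\Delta$ on which ASNM satisfies*
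$$\mathbf E|C|\ge(\ln\min\{\alpha,\Delta\}-3)\,\tau$$
*whenever $\theta\le1/2$, for every initial state and all sweep orders.*

**Proof.** Put $D=\lfloor\min\{\alpha,\Delta\}/2\rfloor$ and take a set $U$ of $K=2D$ vertices. For $1\le i\le D$ let $t_i=\lfloor\alpha/i\rfloor$ and $d_i=\lceil\alpha/t_i\rceil$. Since $\alpha/t_i<\alpha i/(\alpha-i)$, we have
$$2\le d_i\le2i,\qquad\frac1{d_i}\ge\frac1{i+1}-\frac1\alpha .$$
Add a layer $W_i$ of $\lfloor K/d_i\rfloor$ vertices, with pairwise disjoint neighborhoods of size $d_i$ in $U$. All degrees are at most $2D<\alpha$. Also $n\le2D+D^2\le\alpha^2$ and $\tau\le K$.

Loads are integers and $\theta\le1/2$. So in the regular process of Theorem 4, a unit is activated exactly when its load is below $\alpha$. The first sweep activates all units.

As long as $U$ stays active, a layer that is active at the start of round $t$ has weight $t$ on all its edges. The layer $W_i$ becomes inactive in the first round with $td_i>\alpha$, which is at the latest round $t_i$, and it then stays inactive. Only layers with $i\le\alpha/t$ can therefore be active in round $t$. The load of a unit of $U$ is at most $t\lfloor\alpha/t\rfloor<\alpha$, so $U$ does stay active.

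The regular process thus outputs $\bigcup_iW_i$. Passing to ASNM loses at most 1 in expectation. With $H_j$ denoting the harmonic numbers,
$$\mathbf E|C|\ge K\Big(H_{D+1}-1-\frac D\alpha\Big)-D-1\ge K\Big(H_{D+1}-\frac52\Big).$$
The claim follows from $H_{D+1}\ge\ln(D+1)+1/2$ and $D+1\ge\min\{\alpha,\Delta\}/2$. □

## 6. Conclusions

Stochastic networks for vertex cover have worst-case guarantees far from equilibrium. From the trivial cover and with hard constraints, annealing by random-order sweeps has expected ratio at most 3 under every fixed cooling schedule. For a small initial temperature, the most it can add to the greedy ratio 2 is $T\ln2$, up to an exponentially small error. This is the price of one bit of entropy for each vertex of an optimal cover.

For ASNM with low noise, the approximation question of Ref. 9 has a logarithmic answer. Its worst-case ratio grows with $\alpha$, although larger values of $\alpha$ gave better covers on the random graphs tested there.

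Three questions remain open. At infinite initial temperature, (1) only places the ratio between $\log_26\approx2.585$ and 3. Theorem 4 does not cover ASNM with $\alpha$ and $\beta$ fixed while $n$ grows. Finally, our arguments do not apply to learning rules that also decrease weights, such as that of Ref. 3.
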